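# On the convergence of the projected gradient method for vector optimization with nonconvex level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukuda and Graña Drummond proved that the projected gradient method for vector optimization, with an Armijo-like rule, converges to a weakly efficient point when the objective is convex with respect to the ordering cone and its image satisfies a completeness assumption. Later work reached quasiconvex objectives, with a stationary limit. We show that the level sets need not be convex. For a continuously differentiable objective, the whole sequence converges to a stationary point if it has an accumulation point at which the level sets, with and without the constraint, are uniformly prox-regular. If the Jacobian is Lipschitz near that point, it suffices that the feasible level sets become uniformly subsmooth after a bi-Lipschitz change of variables, and the sequence then has finite length. Under the original completeness assumption, we obtain convergence to a weakly efficient point, from any starting point, for problems with Lipschitz Jacobian that become convex after a bi-Lipschitz change of variables. These statements follow from two theorems that contain the convex and quasiconvex results for the exact method. No Kurdyka–Łojasiewicz inequality is assumed.

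**Keywords:** vector optimization; weak efficiency; projected gradient method; hidden convexity; prox-regular sets; subsmooth sets

**AMS Subject Classification:** 90C29; 90C26; 90C30

## 1 Introduction

In a vector optimization problem, the values of the objective are compared through the order induced by a convex cone $K$. Descent methods for such problems decrease the objective in this order at every iteration, with no weights fixed in advance. The steepest descent method was developed in [13, 17]. The projected gradient method is due to Graña Drummond and Iusem [16], who proved that its accumulation points are stationary.

Convergence of the whole sequence is harder to obtain. Fukuda and Graña Drummond [14, Theorem 5.6] established it for $K$-convex objectives, under a completeness assumption on the image of the feasible set, and treated inexact directions in [15]. Convexity was relaxed to quasiconvexity in [5] for the Pareto order and in [4] for general cones. For steepest descent on manifolds, quasiconvexity near an accumulation point is considered in [23]. These results use convexity of the level sets to show that the distance to a suitable point increases by at most a summable amount. This quasi-Fejér argument breaks down when the level sets are bent.

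Some structure is necessary, since descent methods can fail to converge on smooth functions [1]. The usual substitute for convexity is a Kurdyka–Łojasiewicz inequality [1, 2], but even smooth convex functions may fail to satisfy one [7]. Another is *hidden convexity*, that is, convexity after a change of variables that the method does not know. It occurs in geometric programming, control and reinforcement learning. Fatkhullin, He and Hu [11] obtain complexity bounds for scalar problems of this kind, but such bounds do not give convergence of the iterates when minimizers are not unique.

We prove full convergence of the unmodified method under two local conditions. Condition (A) is a gradient inequality with a quadratic error. Condition (B) asks that the feasible level sets be convex to first order, uniformly, in some bi-Lipschitz coordinates. Our results are the following.

1. If (A) and (B) hold near one accumulation point, the whole sequence converges to it (Theorem 5.2). This covers continuously differentiable objectives whose constrained and unconstrained level sets are uniformly prox-regular at that point. If the Jacobian is Lipschitz near the point, (B) alone gives convergence and finite length.
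2. If (A) holds globally and a bi-Lipschitz map makes all feasible level sets convex, the completeness assumption of [14] gives convergence from every starting point (Theorem 5.5). The limit is weakly efficient if the transformed problem is $K$-convex. This contains [14, Theorem 5.6], to which it adds finite length, and the exact case of [4, Theorem 4.1].
3. Neither (A) nor (B) can be omitted (Examples 5.7 and 5.8).

To our knowledge, the prox-regular case is new even for unconstrained scalar problems. Its proof cannot rest on bounding the length of the sequence, which may be infinite. We instead extract a subsequence of finite length that controls all the other iterates.

The geometric part of the argument builds on the theory of self-contracted curves. Bounding length by the decrease of widths is an idea of Manselli and Pucci [20], and finite nets of directions are used for this purpose in [8, 9]. Related rectifiability results cover Riemannian manifolds [10], normed spaces [22], and planar paths for which half-planes are replaced by complements of discs [19]. Finite length of gradient and proximal gradient iterates for smooth convex scalar problems is proved in [6, 18], for step rules that make the iterates self-contracted. Our iterates need not have that property, so we prove the estimate we need directly (Lemma 3.5).

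Section 2 states the problem. Section 3 introduces the two conditions, gives criteria for them and proves the geometric estimate. Section 4 recalls the algorithm and constructs the subsequence. Section 5 contains the convergence theorems and the examples, and Section 6 some closing comments.

## 2 The problem

Let $K\subset\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior. We write $u\preceq v$ if $v-u\in K$, and $u\prec v$ if $v-u\in\operatorname{int}(K)$. Given a nonempty closed convex set $C\subseteq\mathbb R^n$ and a continuously differentiable $f\colon\mathbb R^n\to\mathbb R^m$, with Jacobian $Jf$, we consider

$$\text{minimize } f(x)\quad\text{subject to } x\in C.$$

A point $\bar x\in C$ is *weakly efficient* if no $z\in C$ satisfies $f(z)\prec f(\bar x)$. It is *stationary* if no $z\in C$ satisfies $Jf(\bar x)(z-\bar x)\prec0$. For $x\in C$, define the closed level sets

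$$\hat S(x):=\{z\in\mathbb R^n: f(z)\preceq f(x)\},\qquad S(x):=\hat S(x)\cap C.$$

A map $g$ from a convex set $D$ to $\mathbb R^m$ is *$K$-convex* if $g((1-t)u+tu')\preceq(1-t)g(u)+tg(u')$ for all $u,u'\in D$ and $t\in[0,1]$. It is *$K$-quasiconvex* if $\{u\in D:g(u)\preceq y\}$ is convex for every $y\in\mathbb R^m$.

Norms are Euclidean, and $B(x,r)$ is the closed ball. A map $\Phi$ from a subset of $\mathbb R^n$ to $\mathbb R^d$ is *bi-Lipschitz* if it is Lipschitz and has a Lipschitz inverse on its image. Multiplying $\Phi$ by a constant, we always assume that

$$\|z-x\|\le\|\Phi(z)-\Phi(x)\|\le L\|z-x\| \tag{1}$$

for some $L\ge1$. Such a map sends closed subsets of $\mathbb R^n$ contained in its domain to closed sets.

Under hidden convexity, stationarity is sufficient for optimality. A scalar version of this fact is [11, Proposition 1].

**Proposition 2.1.** *Suppose that $f=g\circ\Phi$ on $C$, where $\Phi\colon C\to\mathbb R^d$ is bi-Lipschitz, $\Phi(C)$ is convex and $g$ is $K$-convex on $\Phi(C)$. Then every stationary point is weakly efficient.*

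*Proof.* Let $\bar x,z\in C$ with $f(z)\prec f(\bar x)$. For $t\in(0,1]$, put $z_t:=\Phi^{-1}((1-t)\Phi(\bar x)+t\Phi(z))\in C$. Then $\|z_t-\bar x\|=O(t)$ and $f(z_t)-f(\bar x)\preceq t(f(z)-f(\bar x))$. Hence

$$Jf(\bar x)(z_t-\bar x)\preceq t(f(z)-f(\bar x))+o(t)\prec0$$

for small $t$, and $\bar x$ is not stationary. □

## 3 Preliminaries

Let $K^*:=\{w:\langle w,y\rangle\ge0\text{ for all }y\in K\}$, let $G:=\{w\in K^*:\|w\|=1\}$, and define

$$\varphi(y):=\max_{w\in G}\langle w,y\rangle .$$

The function $\varphi$ is sublinear, $1$-Lipschitz and nondecreasing for $\preceq$. Moreover, $\varphi(y)\le0$ if and only if $y\preceq0$ (see [14, Section 3]).

A vector $\xi$ is a *regular normal* to a closed set $D$ at $u\in D$ if $\langle\xi,u'-u\rangle\le o(\|u'-u\|)$ as $u'\to u$ in $D$. If $u$ is a point of $D$ nearest to $p$, then $p-u$ is a regular normal at $u$.

A family of closed sets is *uniformly subsmooth at $\bar u$* if, for each $\eta>0$, there is $r>0$ such that

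$$\langle\xi,u'-u\rangle\le\eta\|\xi\|\,\|u'-u\| \tag{2}$$

for every member $D$, all $u,u'\in D\cap B(\bar u,r)$ and every regular normal $\xi$ to $D$ at $u$. The family is *uniformly prox-regular at $\bar u$* if there are $\kappa\ge0$ and $r>0$ such that all such $D,u,u',\xi$ satisfy

$$\langle\xi,u'-u\rangle\le\kappa\|\xi\|\,\|u'-u\|^2. \tag{3}$$

These are versions for families of the notions in [3] and [12, 21], respectively. Families of convex sets satisfy (3) with $\kappa=0$, and uniform prox-regularity implies uniform subsmoothness.

**Definition 3.1.** *Condition (A)* holds on $U\subseteq\mathbb R^n$ if there is $\rho\ge0$ with the following property: for each $x\in C\cap U$ and $w\in\operatorname{conv}(G)$, there is $\gamma\in[0,1]$ such that

$$\langle w,Jf(x)(z-x)\rangle\le\gamma\left[\varphi(f(z)-f(x))+\rho\|z-x\|^2\right]\quad\text{for all }z\in S(x)\cap U. \tag{4}$$

*Condition (A1)* holds on $U$ if, in addition, one can always take $\gamma=1$.

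*Condition (B)* holds at $\bar x\in C$ if there are a closed neighborhood $V$ of $\bar x$ and a bi-Lipschitz map $\Phi\colon C\cap V\to\mathbb R^d$ such that the family $\{\Phi(S(x)\cap V)\}_{x\in C}$ is uniformly subsmooth at $\Phi(\bar x)$.

We allow $U=\mathbb R^n$ and $V=\mathbb R^n$. The next three propositions provide criteria for these conditions.

**Proposition 3.2.** *Let $U$ be convex.*

*i) If $f$ is $K$-quasiconvex on $C\cap U$, then (A) holds on $U$.*

*ii) If $f$ is $K$-convex on $C\cap U$, or $Jf$ is Lipschitz on $C\cap U$, then (A1) holds on $U$.*

*Proof.* In case (i), if $z\in S(x)\cap U$, then $f(x+t(z-x))\preceq f(x)$ for $t\in[0,1]$. So $Jf(x)(z-x)\preceq0$, and (4) holds with $\gamma=0$. In case (ii), we have

$$\langle w,Jf(x)(z-x)\rangle\le\langle w,f(z)-f(x)\rangle+\rho\|z-x\|^2,$$

where $\rho$ is zero or half the Lipschitz constant of $Jf$, respectively. It remains to use $\langle w,\cdot\rangle\le\varphi$. □

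**Proposition 3.3.** *If the families $\{\hat S(x)\}_{x\in C}$ and $\{S(x)\}_{x\in C}$ are uniformly prox-regular at $\bar x\in C$, then (A) holds on a neighborhood of $\bar x$ and (B) holds at $\bar x$.*

*Proof.* Condition (B) holds with $\Phi$ the identity. Let $\kappa,r$ be as in (3) for the sets $\hat S(x)$. Let $L_f>0$ be a Lipschitz constant of $f$ on $B(\bar x,r)$, and put $U:=B(\bar x,r/3)$.

Fix $x\in C\cap U$ and $w\in\operatorname{conv}(G)$, and set $\xi:=Jf(x)^\top w$, so that $\|\xi\|\le L_f$. If $\xi=0$, take $\gamma=0$. Suppose $\xi\neq0$. Since $x$ maximizes $\langle w,f(\cdot)\rangle$ on $\hat S(x)$, the vector $\xi$ is a regular normal to $\hat S(x)$ at $x$. For $z\in S(x)\cap U$, define

$$c:=-\varphi(f(z)-f(x))\in[0,L_f\|z-x\|],\qquad z':=z+\frac{c}{L_f}\frac{\xi}{\|\xi\|}.$$

Then $\|z'-z\|\le\|z-x\|$, so $z'\in B(\bar x,r)$. Also $\varphi(f(z')-f(x))\le L_f\|z'-z\|-c=0$, so $z'\in\hat S(x)$. By (3),

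$$\langle\xi,z-x\rangle+c\|\xi\|/L_f=\langle\xi,z'-x\rangle\le4\kappa\|\xi\|\,\|z-x\|^2.$$

This is (4) with $\gamma=\|\xi\|/L_f$ and $\rho=4\kappa L_f$. □

**Proposition 3.4.** *Let $\Phi$ be a $C^1$ diffeomorphism, with Lipschitz Jacobian, from an open neighborhood $V$ of $\bar x\in C$ onto a convex open subset of $\mathbb R^n$. If $\Phi(C\cap V)$ is convex and $f\circ\Phi^{-1}$ is $K$-quasiconvex on $\Phi(V)$, then the hypothesis of Proposition 3.3 holds.*

*Proof.* Take $B(\bar x,r)\subset V$, and let $D$ be one of the sets $\hat S(x)$ or $S(x)$. Then $\Phi(D\cap V)$ is convex. For $u,u'\in D\cap B(\bar x,r)$, the curve $t\mapsto\Phi^{-1}((1-t)\Phi(u)+t\Phi(u'))$, $t\in[0,1]$, therefore lies in $D$. Its initial velocity $p=J\Phi(u)^{-1}(\Phi(u')-\Phi(u))$ satisfies $\langle\xi,p\rangle\le0$ for every regular normal $\xi$ to $D$ at $u$. Moreover, $\|p-(u'-u)\|\le\kappa\|u'-u\|^2$, where

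$$\kappa:=\tfrac12\operatorname{Lip}(J\Phi)\sup_{u\in B(\bar x,r)}\|J\Phi(u)^{-1}\|.$$

This gives (3). □

We now turn to the geometric estimate. It concerns bounded sequences in which each point is approximately separated from all later points. It says that the sum of the separation margins is at most a small fraction of the length, plus a constant.

**Lemma 3.5.** *For each integer $d\ge0$ and each $\varepsilon\in(0,1]$, there are $\eta=\eta(d,\varepsilon)\in(0,1]$ and $\Gamma=\Gamma(d,\varepsilon)\ge0$ with the following property. Let $u^0,\dots,u^N$ and $\xi^0,\dots,\xi^{N-1}$ lie in the closed unit ball of $\mathbb R^d$, let $s_0\le\dots\le s_N$, and let $\delta_0,\dots,\delta_{N-1}\ge0$. If*

$$\|u^j-u^i\|\le s_j-s_i,\qquad\langle\xi^i,u^j-u^i\rangle\le-\delta_i+\eta(s_j-s_i)\quad\text{for all }i<j, \tag{5}$$

*then $\sum_{i<N}\delta_i\le\varepsilon(s_N-s_0)+\Gamma$.*

*Proof.* We use induction on $d$. For $d=0$, take $\eta=\varepsilon$ and $\Gamma=0$. For $d\ge1$, let $\eta':=\eta(d-1,\varepsilon/8)$ and $\Gamma':=\Gamma(d-1,\varepsilon/8)$. Choose $\lambda\in(0,1)$ such that

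$$(4d+7)\lambda\le\eta',\qquad\log(1/\lambda)>4\Gamma'/\varepsilon. \tag{6}$$

Put $c:=\lambda^{2(d+3)}$, and let $W\subset B(0,2)$ be a finite set such that every point of $B(0,2)$ is within distance $c$ of $W$. Define

$$\mu:=\frac{\varepsilon}{6|W|},\qquad\eta:=c\mu,\qquad\Gamma:=4|W|.$$

*Step 1: reduction to good indices.* As in the rising sun lemma, call $k<N$ *good* if $\sum_{i=k}^{j-1}\delta_i\ge\frac\varepsilon2(s_j-s_k)$ for all $j>k$. Traverse the indices from $0$ to $N$ as follows. From a good index $k$, move to $k+1$. From any other index, jump to some $j$ that violates this inequality. We obtain

$$\sum_{i<N}\delta_i\le\frac\varepsilon2(s_N-s_0)+\sum_{k\text{ good}}\delta_k. \tag{7}$$

*Step 2: a pointed cone at each good index.* Fix a good $k$. Let $J:=\{j>k:\|u^j-u^k\|>\mu(s_j-s_k)\}$, and put $e^j:=(u^j-u^k)/\|u^j-u^k\|$ for $j\in J$. We claim that every convex combination of the $e^j$ has norm at least $c$. This step does not use $\|u^i\|\le1$, so we may translate and assume $u^k=0$ and $s_k=0$.

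Suppose that $\|\sum_j\alpha_je^j\|<c$ for some convex combination. By Carathéodory's theorem, we may assume that at most $d+1$ weights are positive. One of the intervals $[\lambda^{2l+2},\lambda^{2l})$, $l=1,\dots,d+2$, then contains no weight. For this $l$, put $a:=\lambda^{2l}$ and $J_0:=\{j:\alpha_j\ge a\}$. The other weights are below $\lambda^2a$, and $c\le\lambda^2a$, so

$$\Big\|\sum_{j\in J_0}\alpha_je^j\Big\|\le(d+2)\lambda^2a\le\lambda^2. \tag{8}$$

The largest weight $\alpha_{j_*}$ is at least $1/(d+1)\ge a$, so $j_*\in J_0$. Write $e:=e^{j_*}$.

Define $r>0$ by $1/r=\sum_{j\in J_0}\alpha_j/\|u^j\|$. For $j\in J_0$, we have $s_j\ge\|u^j\|\ge\alpha_jr\ge ar$. Hence the first index $q$ with $s_q\ge ar$ satisfies $k<q\le\min J_0$.

Let $k\le i<q$ and $h_i:=\langle\xi^i,u^i\rangle-\delta_i$, so that $h_i\le s_i<ar$. For $j\in J_0$, we have $\eta s_j\le c\|u^j\|$, and (5) gives

$$\langle\xi^i,e^j\rangle\le h_i/\|u^j\|+c. \tag{9}$$

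Multiplying by $\alpha_j$, summing over $J_0$ and using (8), we get

$$h_i\ge-(d+3)\lambda^2ar. \tag{10}$$

By (9), the numbers $\alpha_j\langle\xi^i,e^j\rangle$, $j\in J_0$, are bounded above by the nonnegative numbers $\alpha_j(ar/\|u^j\|+c)$, whose sum is at most $a+c\le2\lambda^2$. By (8), their own sum is at least $-\lambda^2$. Each of them thus has absolute value at most $3\lambda^2$, and so

$$|\langle\xi^i,e\rangle|\le3(d+1)\lambda^2. \tag{11}$$

We now rescale. Put $b:=\lambda ar$ and, for $k\le i\le q$,

$$R_i:=s_i+b,\qquad\tilde u^i:=u^i/R_i,\qquad\tilde s_i:=2\log(R_i/b).$$

Note that $\|\tilde u^i\|\le1$. For $k\le i<j\le q$, let $\zeta:=(s_j-s_i)/R_j=1-R_i/R_j\le(\tilde s_j-\tilde s_i)/2$. Then

$$\tilde u^j-\tilde u^i=(u^j-u^i)/R_j-\zeta u^i/R_i .$$

It follows that $\|\tilde u^j-\tilde u^i\|\le2\zeta\le\tilde s_j-\tilde s_i$. By (5) and (10), it also follows that

$$\langle\xi^i,\tilde u^j-\tilde u^i\rangle\le-\frac{\delta_i}{R_i}+\Big(\eta-\frac{h_i}{R_i}\Big)\zeta\le-\frac{\delta_i}{R_i}+(d+4)\lambda(\tilde s_j-\tilde s_i).$$

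Let $P$ be the orthogonal projection onto $e^\perp$. From (11) and (6),

$$\langle P\xi^i,P\tilde u^j-P\tilde u^i\rangle\le-\delta_i/R_i+\eta'(\tilde s_j-\tilde s_i).$$

The induction hypothesis, applied in $e^\perp$, yields $\sum_{i=k}^{q-1}\delta_i/R_i\le\frac\varepsilon8\tilde s_q+\Gamma'$. On the other hand, $k$ is good and the weights $1/R_i$ are nonincreasing, so summation by parts gives

$$\sum_{i=k}^{q-1}\frac{\delta_i}{R_i}\ge\frac\varepsilon2\sum_{i=k}^{q-1}\frac{R_{i+1}-R_i}{R_i}\ge\frac\varepsilon4\tilde s_q.$$

Thus $\tilde s_q\le8\Gamma'/\varepsilon$. Since $\tilde s_q\ge2\log(1/\lambda)$, this contradicts (6), and the claim is proved.

*Step 3: summing over good indices.* Return to the original coordinates, and let $k$ be good. By Step 2 and separation, there is $p$ with $\|p\|\le1$ and $\langle p,e^j\rangle\le-c$ for all $j\in J$. (Take $p=0$ if $J$ is empty.) Choose $w\in W$ with $\|w-\xi^k-p\|\le c$. Then $\langle w-\xi^k,u^j-u^k\rangle$ is nonpositive for $j\in J$, and it is at most $2\mu(s_j-s_k)$ for the other $j>k$. As $\eta\le\mu$, we get

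$$\langle w,u^j-u^k\rangle\le-\delta_k+3\mu(s_j-s_k)\quad\text{for all }j>k. \tag{12}$$

Consider

$$\Psi_k:=\sum_{w\in W}\max_{k\le j\le N}\left[\langle w,u^j\rangle-3\mu s_j\right].$$

Every summand is nonincreasing in $k$, and (12) shows that $\Psi_k-\Psi_{k+1}\ge\delta_k$ for good $k$. Therefore

$$\sum_{k\text{ good}}\delta_k\le\Psi_0-\Psi_N\le|W|\big(4+3\mu(s_N-s_0)\big)=\Gamma+\frac\varepsilon2(s_N-s_0).$$

Together with (7), this proves the lemma. □

We will use the estimate with a delay of one index.

**Corollary 3.6.** *Let $\eta,\Gamma$ be as in Lemma 3.5. Let $u^0,\dots,u^N$ lie in a ball of radius $R>0$ in $\mathbb R^d$, and let $\|\xi^i\|\le1$ and $0\le\delta_i\le R$ for all $i$. If*

$$\langle\xi^i,u^j-u^i\rangle\le-\delta_i+\eta\|u^j-u^i\|\quad\text{whenever }j\ge i+2,$$

*then $\sum_{i=0}^N\delta_i\le2\varepsilon\sum_{i<N}\|u^{i+1}-u^i\|+2(\Gamma+1)R$.*

*Proof.* After translating and scaling, apply Lemma 3.5 separately to the points of even index and to those of odd index, with $s$ the cumulative length. Neither polygon is longer than the original one, and the last $\delta_i$ of each is at most $R$. □

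## 4 The algorithm

Fix $\beta>0$. For $x\in C$, the *projected gradient direction* is

$$v(x):=\operatorname*{argmin}_{v\in C-x}\left\{\beta\varphi(Jf(x)v)+\tfrac12\|v\|^2\right\}, \tag{13}$$

and $\theta(x)$ denotes the optimal value. The following is the method of [16], in the form given in [14, Algorithm 4.1].

**Algorithm 4.1.**

1. Take $x^0\in C$, $\nu>1$ and $\sigma\in(0,1)$, and set $k=0$.
2. Compute $v^k:=v(x^k)$. If $\theta(x^k)=0$, stop.
3. Let $t_k$ be the largest $t\in\{1,\nu^{-1},\nu^{-2},\dots\}$ with $f(x^k+tv^k)\preceq f(x^k)+\sigma tJf(x^k)v^k$.
4. Set $x^{k+1}:=x^k+t_kv^k$, increase $k$ by one and return to step 2.

The method is well defined, its iterates are feasible, their values are $K$-decreasing, and it stops only at a stationary point [14, Sections 3 and 4]. From now on, $\{x^k\}$ is an infinite sequence generated by it. Put

$$S_k:=S(x^k),\qquad T:=\bigcap_{k\ge0}S_k .$$

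The sets $S_k$ are closed and nested, so every accumulation point of $\{x^k\}$ lies in $T$.

The optimality condition for (13) provides $w^k\in\operatorname{conv}(G)$ such that $\langle w^k,Jf(x^k)v^k\rangle=\varphi(Jf(x^k)v^k)$ and

$$\langle v^k+\beta Jf(x^k)^\top w^k,\;z-x^k-v^k\rangle\ge0\quad\text{for all }z\in C \tag{14}$$

(see the proof of [14, Theorem 5.6]). Define

$$a_k:=-\beta t_k\varphi(Jf(x^k)v^k),\qquad E(p,q):=\sum_{p\le k<q}a_k.$$

Taking $z=x^k$ in (14) gives $a_k\ge t_k\|v^k\|^2$. By the Cauchy–Schwarz inequality,

$$\sum_{p\le k<q}\|x^{k+1}-x^k\|\le\Big(\sum_{p\le k<q}t_k\Big)^{1/2}E(p,q)^{1/2}. \tag{15}$$

Step 3 gives $\varphi(f(x^{k+1})-f(x^k))\le-\sigma a_k/\beta$. Since $\varphi$ is sublinear,

$$\varphi(f(z)-f(x^k))\le-\frac\sigma\beta E(k,j)\quad\text{for }k\le j\text{ and }z\in S_j. \tag{16}$$

In particular, $\sum_ka_k<\infty$ if $T\ne\emptyset$.

For the rest of this section, assume that $T\neq\emptyset$ and that (A) holds on a set $U$. If $x^k\in U$, let $\gamma_k$ be a number as in (4) for the pair $(x^k,w^k)$. Otherwise, put $\gamma_k:=1$. Under (A1), we take $\gamma_k=1$ for all $k$. We measure time by

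$$\tau_k:=t_k\gamma_k\in[0,1],\qquad\tau(p,q):=\sum_{p\le k<q}\tau_k.$$

The next lemma replaces the quasi-Fejér property over bounded intervals of this time.

**Lemma 4.2.** *Let $p\le q\le j$, $z\in S_j$ and $R\ge0$. Suppose that $B(z,R)\subseteq U$ and*

$$e^{2\beta\rho\tau(p,q)}\left(\|x^p-z\|^2+2E(p,q)\right)\le R^2.$$

*Then $\|x^q-z\|^2+2\sigma\tau(p,q)E(q,j)\le R^2$.*

*Proof.* Put $Z_k:=\|x^k-z\|^2+2\sigma\tau(p,k)E(q,j)$. We prove by induction that

$$Z_k\le e^{2\beta\rho\tau(p,k)}\left(\|x^p-z\|^2+2E(p,k)\right)\quad\text{for }p\le k\le q.$$

This is clear for $k=p$. If it holds for some $k<q$, then $x^k\in B(z,R)\subseteq U$. By (14),

$$\langle v^k,x^k-z\rangle\le\beta\langle w^k,Jf(x^k)(z-x^k)\rangle+a_k/t_k-\|v^k\|^2.$$

Using $t_k\le1$, and then (4) and (16), we obtain

$$\begin{aligned}\|x^{k+1}-z\|^2&\le\|x^k-z\|^2+2\beta t_k\langle w^k,Jf(x^k)(z-x^k)\rangle+2a_k\\&\le(1+2\beta\rho\tau_k)\|x^k-z\|^2-2\sigma\tau_kE(k,j)+2a_k.\end{aligned}$$

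Since $E(k,j)\ge E(q,j)$, it follows that $Z_{k+1}\le(1+2\beta\rho\tau_k)Z_k+2a_k$, which completes the induction. □

**Corollary 4.3.** *Let $x^*\in\operatorname{int}(U)$ be an accumulation point of $\{x^k\}$. If $k_l\to\infty$, $x^{k_l}\to x^*$, $q_l\ge k_l$ and $\{\tau(k_l,q_l)\}$ is bounded, then $x^{q_l}\to x^*$. In particular, $x^k\to x^*$ if $\sum_k\tau_k<\infty$.*

*Proof.* We have $x^*\in T$ and $E(k_l,q_l)\to0$. For large $l$, Lemma 4.2 therefore applies with $z=x^*$, $p=k_l$, $q=j=q_l$ and radii tending to zero. For the last assertion, compare each large index with the latest preceding index of a subsequence converging to $x^*$. □

Suppose now that $\sum_k\tau_k=\infty$. Choose constants

$$\Lambda:=e^{4\beta\rho},\qquad M\in\mathbb N\text{ with }M\ge4\Lambda/\sigma,\qquad Q:=1+\Lambda^M\sqrt{2M}.$$

Since $\tau_k\le1$, the indices can be split into consecutive finite *blocks*, on each of which the sum of the $\tau_k$ lies in $[1,2]$. Group the blocks into consecutive *stages* $I_0,I_1,\dots$ of $M$ blocks each. In $I_i$, select a block on which the sum of the $a_k$ is smallest, and let $p_i$ be its first index. Define

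$$y^i:=x^{p_i},\qquad b_i:=\Big(\frac2M\sum_{k\in I_i}a_k\Big)^{1/2},\qquad\delta_i:=\operatorname{dist}(y^i,S_{p_{i+2}}),\qquad\ell_i:=\delta_i+b_i. \tag{17}$$

Note that $b_i\to0$.

**Lemma 4.4.** *If $B(y^i,Q\ell_i)\subseteq U$, then*

$$b_{i+1}\le\ell_i/2\qquad\text{and}\qquad\|y^{i+1}-y^i\|\le Q\ell_i. \tag{18}$$

*Proof.* Let $z$ be a point of $S_{p_{i+2}}$ nearest to $y^i$. Then $B(z,(Q-1)\ell_i)\subseteq U$. We apply Lemma 4.2 twice, with $p=p_i$ and $j=p_{i+2}$.

First, let $q$ be the first index after the selected block of $I_i$. Then $1\le\tau(p,q)\le2$ and $2E(p,q)\le b_i^2$. Also $2E(q,j)\ge Mb_{i+1}^2$, because $I_{i+1}\subseteq[q,j)$. With $R=\sqrt\Lambda\,\ell_i$, the lemma gives $\sigma Mb_{i+1}^2\le\Lambda\ell_i^2$. This proves the first inequality.

Next, let $q=p_{i+1}$. Then $\tau(p,q)\le4M$ and

$$\delta_i^2+2E(p,q)\le\delta_i^2+Mb_i^2+Mb_{i+1}^2\le2M\ell_i^2.$$

With $R=(Q-1)\ell_i$, the lemma gives $\|y^{i+1}-z\|\le(Q-1)\ell_i$. The second inequality follows, since $\|z-y^i\|\le\ell_i$. □

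## 5 Convergence of the method

Stationarity of the limit will come from the following result, which needs no convexity of $f$.

**Theorem 5.1.** *([16, Theorem 1]) All accumulation points of a sequence generated by Algorithm 4.1 are stationary.*

Our first main result makes assumptions only near one accumulation point.

**Theorem 5.2.** *Let $x^*$ be an accumulation point of $\{x^k\}$. If (A) holds on a neighborhood $U$ of $x^*$ and (B) holds at $x^*$, then $\{x^k\}$ converges to $x^*$, which is stationary. If (A1) also holds on $U$, then*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty .$$

*Proof.* Stationarity follows from Theorem 5.1. Since $x^*\in T$, the results of Section 4 apply. If $\sum_k\tau_k<\infty$, Corollary 4.3 gives convergence. Under (A1) we have $\tau_k=t_k$, and (15) gives finite length in this case.

Assume then that $\sum_k\tau_k=\infty$, and use the notation (17). For $k\in I_i$ with $i\ge1$, both $\tau(k,p_{i+1})$ and $\tau(p_{i-1},k)$ are at most $4M$. By Corollary 4.3, $x^*$ is an accumulation point of $\{y^i\}$, and $y^i\to x^*$ implies $x^k\to x^*$. Under (A1), inequality (15) gives $\sum_{k\in I_i}\|x^{k+1}-x^k\|\le Mb_i$. It is therefore enough to prove that $y^i\to x^*$ and $\sum_i\ell_i<\infty$.

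*Step 1: an estimate near $x^*$.* Let $V$ and $\Phi$ be as in (B), with $L$ as in (1), and write $\bar u:=\Phi(x^*)$. Take $\varepsilon:=1/(80LQ)$, and let $\eta,\Gamma$ be given by Lemma 3.5. Choose $r_0>0$ so that $B(x^*,(2Q+1)r_0)\subseteq U\cap V$ and so that (2) holds on $B(\bar u,2Lr_0)$, with $\eta/2$ in place of $\eta$, for the family in (B). Put $\Gamma_0:=2(\Gamma+1)Lr_0$. We claim that

$$\sum_{l=0}^N\delta_{i_l}\le\frac1{40Q}\sum_{l=0}^{N-1}\|y^{i_{l+1}}-y^{i_l}\|+\Gamma_0 \tag{19}$$

whenever $i_0<\dots<i_N$ and all the points $y^{i_l}$ lie in $B(x^*,r_0)$.

Set $u^l:=\Phi(y^{i_l})$ and $D_l:=\Phi(S_{p_{i_l+2}}\cap V)$. The closed set $D_l$ contains $\bar u$ and all $u^j$ with $j\ge l+2$. Let $\pi^l$ be a point of $D_l$ nearest to $u^l$. By (1),

$$\delta_{i_l}\le\|u^l-\pi^l\|\le\|u^l-\bar u\|\le Lr_0,$$

and hence $\pi^l\in B(\bar u,2Lr_0)$. Let $\xi^l$ be the unit vector along $u^l-\pi^l$, or zero if these points coincide. It is a regular normal to $D_l$ at $\pi^l$. For $j\ge l+2$, we have $\|u^j-\pi^l\|\le2\|u^j-u^l\|$, so

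$$\langle\xi^l,u^j-u^l\rangle=\langle\xi^l,u^j-\pi^l\rangle-\|u^l-\pi^l\|\le\eta\|u^j-u^l\|-\delta_{i_l}.$$

Corollary 3.6 and (1) now give (19).

*Step 2: convergence.* Suppose that $y^i\not\to x^*$. Take $r\in(0,r_0]$ such that $\|y^i-x^*\|>r$ infinitely often. We can choose indices $\alpha_1<\omega_1<\alpha_2<\omega_2<\cdots$ such that:

- $b_i\le r/(8Q)$ for all $i\ge\alpha_1$;
- $\|y^{\alpha_l}-x^*\|\le r/2$;
- $\omega_l$ is the first index $i>\alpha_l$ with $\|y^i-x^*\|>r$.

For $\alpha_l\le i<\omega_l$, we have $\delta_i\le\|y^i-x^*\|\le r$, and so $\ell_i\le2r$. Thus $B(y^i,Q\ell_i)\subseteq U$, and (18) holds. Put $A_l:=\sum_{\alpha_l\le i<\omega_l}\ell_i$. The second inequality in (18) gives $QA_l\ge r/2$. The first gives

$$\sum_{\alpha_l\le i<\omega_l}b_i\le b_{\alpha_l}+\frac{A_l}2\le\frac{3A_l}4,\qquad\text{whence}\qquad\sum_{\alpha_l\le i<\omega_l}\delta_i\ge\frac{A_l}4.$$

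Apply (19) to all the indices in $[\alpha_1,\omega_1)\cup\dots\cup[\alpha_P,\omega_P)$. Each jump between consecutive intervals has length at most $2r$, so the corresponding polygon has length at most $\sum_{l\le P}(QA_l+2r)\le5Q\sum_{l\le P}A_l$. Therefore

$$\frac14\sum_{l\le P}A_l\le\frac18\sum_{l\le P}A_l+\Gamma_0\quad\text{for all }P.$$

This is impossible, because $A_l\ge r/(2Q)$. Hence $y^i\to x^*$.

*Step 3: summability.* Choose $\alpha$ such that $y^i\in B(x^*,r_0)$ and $b_i\le r_0$ for all $i\ge\alpha$. Then (18) holds for these $i$. Together with (19), it yields

$$\sum_{i=\alpha}^N\ell_i\le2b_\alpha+2\sum_{i=\alpha}^N\delta_i\le2b_\alpha+\frac1{20}\sum_{i=\alpha}^N\ell_i+2\Gamma_0$$

for all $N\ge\alpha$. So $\sum_i\ell_i<\infty$. □

Propositions 3.2–3.4 give the following special cases.

**Corollary 5.3.** *Let $x^*$ be an accumulation point of $\{x^k\}$. Then $x^k\to x^*$ under any one of these hypotheses:*

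*i) The families $\{\hat S(x)\}_{x\in C}$ and $\{S(x)\}_{x\in C}$ are uniformly prox-regular at $x^*$.*

*ii) Near $x^*$, a diffeomorphism with Lipschitz Jacobian makes the objective $K$-quasiconvex and keeps the feasible set convex, as in Proposition 3.4.*

*iii) $Jf$ is Lipschitz near $x^*$, and (B) holds at $x^*$.*

*In case (iii), the sequence has finite length.*

For the global result, we recall the completeness hypothesis of [14, Assumption 5.5].

**Assumption 5.4.** *Every $K$-decreasing sequence in $f(C)$ has a lower bound, with respect to $\preceq$, that belongs to $f(C)$.*

It implies $T\ne\emptyset$ for every starting point. The latter property is necessary for convergence, and it is all that we use. The level sets may be unbounded.

**Theorem 5.5.** *Suppose that (A) holds on $\mathbb R^n$, and that there is a bi-Lipschitz map $\Phi\colon C\to\mathbb R^d$ such that $\Phi(S(x))$ is convex for all $x\in C$. If $T\neq\emptyset$, in particular under Assumption 5.4, then $\{x^k\}$ converges to a stationary point. If (A1) also holds on $\mathbb R^n$, the sequence has finite length.*

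*Proof.* Condition (B) holds at every point of $C$, with $V=\mathbb R^n$. By Theorem 5.2, it suffices to find an accumulation point. Fix $\hat z\in T$. If $\sum_k\tau_k<\infty$, Lemma 4.2 with $z=\hat z$ shows that $\{x^k\}$ is bounded.

Otherwise, use the notation (17). Since $U=\mathbb R^n$, the inequalities (18) hold for every $i$. Translating, assume $\Phi(\hat z)=0$. Define

$$R_0:=1+\|\Phi(y^0)\|,\qquad R_{i+1}:=R_i+LQ\ell_i,\qquad u^i:=\Phi(y^i)/R_i.$$

By (1) and (18), we have $\|u^i\|\le1$ and $\|u^{i+1}-u^i\|\le2LQ\ell_i/R_i$.

The set $D_i:=R_i^{-1}\Phi(S_{p_{i+2}})$ is closed and convex, and it contains $0$. For $j\ge i+2$, it contains $\Phi(y^j)/R_i$, and hence also $u^j$, because $R_j\ge R_i$. Moreover, $\delta_i/R_i\le\operatorname{dist}(u^i,D_i)\le1$. Projecting $u^i$ onto $D_i$, we find $\xi^i$ with $\|\xi^i\|\le1$ and

$$\langle\xi^i,u^j-u^i\rangle\le-\delta_i/R_i\quad\text{for }j\ge i+2.$$

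Corollary 3.6 with $\varepsilon=1/(16LQ)$, and the first inequality in (18), give respectively

$$\sum_{i=0}^N\frac{\delta_i}{R_i}\le\frac14\sum_{i=0}^N\frac{\ell_i}{R_i}+2(\Gamma+1),\qquad\sum_{i=0}^N\frac{b_i}{R_i}\le b_0+\frac12\sum_{i=0}^N\frac{\ell_i}{R_i}.$$

Adding them, we get $\sum_i\ell_i/R_i\le4b_0+8(\Gamma+1)$. It follows that $R_N=R_0\prod_{i<N}(1+LQ\ell_i/R_i)$ is bounded. Since $\|y^i-\hat z\|\le R_i$, the subsequence $\{y^i\}$ has an accumulation point. □

**Corollary 5.6.** *Let Assumption 5.4 hold. Suppose that $f=g\circ\Phi$ on $C$, where $\Phi$ is bi-Lipschitz, $\Phi(C)$ is convex and $g$ is $K$-quasiconvex on $\Phi(C)$. Suppose also that one of the following holds:*

*a) $\Phi$ is the identity.*

*b) $Jf$ is Lipschitz on $C$, or $f$ is $K$-convex on $C$.*

*c) $f$ is Lipschitz on $\mathbb R^n$, $\Phi$ is a bi-Lipschitz $C^1$ diffeomorphism of $\mathbb R^n$ with Lipschitz Jacobian, and $f\circ\Phi^{-1}$ is $K$-quasiconvex on $\mathbb R^n$.*

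*Then, for any starting point, $\{x^k\}$ converges to a stationary point. The limit is weakly efficient if $g$ is $K$-convex on $\Phi(C)$. In case (b), the sequence has finite length.*

*Proof.* The sets $\Phi(S(x))=\{u\in\Phi(C):g(u)\preceq f(x)\}$ are convex. By Proposition 3.2, (A) holds on $\mathbb R^n$ in case (a), and (A1) does in case (b). In case (c), the constants $\kappa$ and $L_f$ in the proofs of Propositions 3.4 and 3.3 are finite for $r=\infty$, so those proofs give (A) on $\mathbb R^n$. Now apply Theorem 5.5 and Proposition 2.1. □

Case (a) is the exact case of [4, Theorem 4.1]. For $K$-convex $f$, we recover [14, Theorem 5.6] and obtain finite length under the same hypotheses.

For an instance covered by neither of those results, take $C=\mathbb R^2$, $K=\mathbb R^2_+$ and $f_i(x)=\psi_i(x_2-\sin x_1)$, where $\psi_1,\psi_2$ are Lipschitz, strictly convex $C^1$ functions that attain their minima. They are coercive, so Assumption 5.4 holds, and case (c) applies with $\Phi(x)=(x_1,x_2-\sin x_1)$. The level set of any weakly efficient point is a sine curve. Hence $f$ is not $K$-quasiconvex on any neighborhood of a solution.

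We close with two examples on the role of the hypotheses. In both, $m=1$, $K=[0,\infty)$, $C=\mathbb R^2$ and $\beta=1$, so that $v(x)=-\nabla f(x)$. The parameters $\sigma$ and $\nu$ are arbitrary. The objective attains its minimum, so Assumption 5.4 holds.

**Example 5.7.** *Condition (A) cannot be omitted, and it cannot replace (A1) in the assertion of finite length.* Let

$$r_k:=\frac1{(k+2)\log(k+2)},\qquad d_k:=r_k+r_{k+1},\qquad h_k:=r_k-r_{k+1}.$$

Then $\sum_kd_k=\infty$. Also $d_k^2/h_k\to0$, because $h_k\ge1/((k+3)^2\log(k+3))$.

Define an even function $\psi$ with $\psi(0)=\psi'(0)=0$ as follows. On $[r_{k+1},r_k]$, let $\psi'$ interpolate linearly the values $d_{k+1}$, $4d_k^2/h_k$ and $d_k$ at the left end, the midpoint and the right end. On $[r_0,\infty)$, let $\psi'=d_0$. Then $\psi$ is $C^1$, it is increasing on $[0,\infty)$, and $\psi(r_k)-\psi(r_{k+1})\ge2d_k^2$.

For $c\in[0,1]$, put

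$$q_k:=c\sin\Big(\big(1+\textstyle\sum_{i<k}d_i\big)^{1/2}\Big),\qquad s_k:=(q_k-q_{k+1})/d_k,\qquad x^k:=(q_k,(-1)^kr_k).$$

We have $|s_k|\le c$ and $s_k\to0$. Choose $\epsilon_k\in(0,r_k)$ so that the intervals $[r_k-\epsilon_k,r_k+\epsilon_k]$ are disjoint. Let $\chi$ be a smooth function supported in the unit disc, with $\chi(0)=0$ and $\nabla\chi(0)=(1,0)$. Define

$$H(x):=\sum_k(-1)^ks_k\epsilon_k\,\chi\big((x-x^k)/\epsilon_k\big),\qquad f(x):=\psi(x_2+H(x)).$$

The terms of the series have disjoint supports and tend to zero in the $C^1$ norm, so $H$ and $f$ are $C^1$. For small $c$, we have $\|\nabla H\|\le1/2$. Then $\Phi(x):=(x_1,x_2+H(x))$ is a bi-Lipschitz $C^1$ diffeomorphism that maps each level set onto a horizontal strip or line. Thus (B) holds everywhere.

Since $H(x^k)=0$, we find $\nabla f(x^k)=d_k(s_k,(-1)^k)=x^k-x^{k+1}$ and

$$f(x^k)-f(x^{k+1})\ge2d_k^2\ge\|\nabla f(x^k)\|^2.$$

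So Algorithm 4.1 generates $\{x^k\}$, with $t_k=1$. For small $c>0$, this sequence accumulates at every point of $[-c,c]\times\{0\}$. For $c=0$, the function $f$ is quasiconvex, so (A) and (B) both hold, but the length is $\sum_kd_k=\infty$.

**Example 5.8.** *Condition (B) cannot be omitted.* This is a variant, adapted to Algorithm 4.1, of the known nonconvergence phenomenon discussed in [1]. For $y>0$, let

$$b(y):=e^{-1/y}\le y/2,\qquad P(y):=\sin(1/y),\qquad a(y):=P(y)-P(y-b(y)).$$

Put $F(x):=0$ for $x_2\le0$ and, for $x_2>0$,

$$F(x):=\int_0^{x_2}\big(b(y)+a(y)P'(y)\big)\,dy+a(x_2)\big(x_1-P(x_2)\big).$$

Since $a(y)=b(y)\int_0^1P'(y-sb(y))\,ds$, each derivative of $a$ and $b$, including the one of order zero, is $O(y^{-N}e^{-1/y})$ for some $N$ as $y\downarrow0$. Hence $F$ is $C^\infty$, and all its derivatives vanish on $\{x_2=0\}$.

Choose $y_0>0$ such that $\|\nabla^2F\|\le2(1-\sigma)$ on $[-1,1]\times[0,y_0]$. Let $f$ be a smooth, compactly supported function equal to $F$ near this rectangle. Then (A1) holds on $\mathbb R^2$.

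For $0<y\le y_0$, we have $\nabla f(P(y),y)=(a(y),b(y))$. A unit step from $(P(y),y)$ thus leads to $(P(y-b(y)),y-b(y))$, and the bound on the Hessian ensures that it is accepted. The method therefore generates $x^k=(P(y_k),y_k)$, where $y_{k+1}=y_k-b(y_k)$. Since $y_k\to0$ and $1/y_{k+1}-1/y_k\to0$, every point of $[-1,1]\times\{0\}$ is an accumulation point.

## 6 Final remarks

We have shown that the method of [14, 16] converges under conditions (A) and (B) at one accumulation point, and from every starting point under the global hypotheses of Theorem 5.5 and Assumption 5.4. The map $\Phi$ and the constants in these conditions appear only in the analysis, and the method does not need to know them.

There is a tradeoff between the regularity of the objective and that of the coordinates in which the problem is quasiconvex. Near an accumulation point, bi-Lipschitz coordinates suffice if $Jf$ is Lipschitz. If $f$ is only $C^1$, coordinates with Lipschitz Jacobian suffice, while Example 5.7 shows that $C^1$ coordinates do not. We have not determined the exact threshold between these last two cases.

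Our proofs give no rate of convergence, and the constants in Lemma 3.5 grow very quickly with the dimension. We have also considered only exact directions, so the inexact results of [4, 15] are not contained in ours.
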